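\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lhat}{\widehat L}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Sfull}{\Sigma_{\mathrm{full}}}
\newcommand{\toP}{\stackrel{p}{\rightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{Local case-control sampling as label flipping:\\
A short proof of the factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local case-control sampling fits a logistic regression to the observations
that surprise a pilot model. Fithian and Hastie proved that discarding the
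other observations only doubles the asymptotic variance, provided the model
is correct and the pilot is consistent and independent of the data. We give a
short, self-contained proof under the same hypotheses. Flipping the label of
every accepted point produces a second set of labels, drawn from the pilot
model and conditionally independent of the first. The fit depends on the
labels only through the differences between the two sets, and the factor of
two is the variance of a difference. One second-moment identity removes the
pilot from the score, however slowly the pilot converges, so the i.i.d.\
central limit theorem suffices.

The argument also yields their consistency and normality theorems for
misspecified models. In addition, it shows that the factor of two holds for
every $\sqrt n$-consistent pilot, even one computed from the same data.
\end{abstract}

\section{Introduction}

In a large classification problem most labels may be easy to predict, and
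the observations carrying them cost much more to process than they contribute
to the fit. It is natural to throw most of them away, and to ask how much
accuracy is lost by doing so.

For logistic regression, \citet{FH}, henceforth FH, found a scheme for which
this question has an exact answer. Their local case-control method keeps each
point with probability equal to its absolute residual under a pilot fit. Their
main theorem [FH, Theorem~8] says that, for a correct model and a consistent
independent pilot, the resulting estimate has twice the asymptotic variance of
the full-sample MLE. The features need only two moments, and the pilot may
converge at any rate. This article gives a short proof of that theorem, and of
the two theorems on which it rested [FH, Theorems~5 and~6], without
strengthening any hypothesis.

\subsection{The factor of two}

The obstacle is that the population being sampled changes with the pilot, and
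hence with $n$. Two observations let us work with one fixed i.i.d.\ sequence
instead.
\begin{enumerate}
\item[(1)] A point is accepted exactly when its label $Y$ disagrees with a
label $\Yt$ drawn independently from the pilot model. The fit is a function of
the vectors $V=(Y-\Yt)X$. For a correct model and a perfect pilot, $V$ is the
difference of two conditionally independent copies of the ordinary score.
\item[(2)] At the population optimum for a given pilot, the score of one point
has mean exactly zero. As the pilot converges, this score tends in mean square
to $V/2$, with $V$ computed from the perfect pilot. Passing from centered
variables to their normalized i.i.d.\ sums preserves mean-square distance, so
the pilot drops out of the total score.
\end{enumerate}
It then remains to linearize the score equation. For this we use two
elementary lemmas, each proved in a few lines.

\subsection{Notation and problem setting}\label{secSetting}

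We observe $n$ i.i.d.\ copies $(x_i,y_i)$ of $(X,Y)\in\R^d\times\{0,1\}$, with
any intercept included in $X$. Write
\[
p(x)=\Prob(Y=1\mid X=x),\qquad \sigma(t)=\frac{e^t}{1+e^t},\qquad
p_\theta(x)=\sigma(\theta'x).
\]
The derivative $\dot\sigma=\sigma(1-\sigma)$ is even, decreases on
$[0,\infty)$ and has $\dot\sigma(0)=\frac14$.

Throughout, we assume that $\E\|X\|<\infty$, that no $h\neq0$ has $h'X=0$
almost surely, and that the population risk
$\E[\log(1+e^{\theta'X})-Y\theta'X]$ has a minimizer $\theta^*$. (FH ensure
that $\theta^*$ exists by assuming that the classes are nonseparable. We need
only its existence.) The risk is strictly convex, so $\theta^*$ is the unique
solution of
\begin{equation}\label{eqScore}
\E\bigl[(Y-p_{\theta^*}(X))X\bigr]=0.
\end{equation}
The model is \emph{correct} if $p=p_{\theta_0}$ for some $\theta_0$, and then
$\theta^*=\theta_0$.

Let $\lambda_n$ be the pilot estimate, and let $u_1,u_2,\ldots$ be i.i.d.\
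uniform on $(0,1)$, independent of the data and pilots jointly. The local
case-control estimate $\hat\theta_n$ is computed as follows:
\begin{enumerate}
\item[(1)] Accept point $i$ if $u_i\le|y_i-p_{\lambda_n}(x_i)|$.
\item[(2)] Compute the logistic regression MLE $\hat b_n$ from the accepted
points.
\item[(3)] Return $\hat\theta_n=\lambda_n+\hat b_n$.
\end{enumerate}
The proofs show that $\hat b_n$ exists and is unique with probability tending
to one. Off that event it may be defined arbitrarily.

We write $\xi=(X,Y,U)$ for a generic triple and $\En$ for the average over the
triples $(x_i,y_i,u_i)$, $i\le n$. Probability spaces are taken to be
complete, so the suprema below are measurable. We use repeatedly that if
$t_n\toP t_0$, then $\Prob(\|t_n-t_0\|>\delta_n)\to0$ for some constants
$\delta_n\to0$.

\subsection{Related work}

Several authors have recovered the factor of two within more general theories.
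The closest is \citet{Wang}, who treats a larger family of acceptance
probabilities. For an independent pilot his assumptions match those of FH, and
given a third moment he also allows a pilot fitted to a subsample of the data.
\citet{Han} treat several classes, assuming a compact parameter space and
bounded derivatives of the log-odds. \citet{WangKim} treat general parametric
models under compactness and higher moment conditions. \citet{Shen} obtain the
factor of two for a Horvitz--Thompson variant of the estimate, allowing a
dependent pilot under an inverse-probability-weighted fourth moment condition.

The most economical method we know in this literature conditions on the pilot,
proves a central limit theorem for the resulting triangular array, and invokes
the theorem of \citet{HP} on minimizers of convex random functions; see, for
example, \citet{WZW}. Section~\ref{secCompare} compares our proof with that
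method and with the original.

Our ingredients have precedents. Using the same $u_i$ for all pilots is a
device of FH, and the identities in Proposition~\ref{propFlip}(a) and (b)
appear in other forms in their paper. \citet{WangXi} also replace a learned
sampling rule by its limit in a score sum, for a weighted estimator with
bounded influence vectors. Keeping only discordant pairs is the classical
analysis of matched binary data [\citet{McNemar}, \citet{Cox}], and the
doubling of variance by one simulated response per observation is familiar
from the method of simulated moments [\citet{McFadden}]. We have not seen local
case-control sampling described in these terms. Lemma~\ref{lemAverage} is a
version of Lemma~4.3 of \citet{NM}, and Lemma~\ref{lemConvex} is a standard
localization argument of the kind used by \citet{FK}. We prove both.

\section{Subsampling as label flipping}

Fix a pilot value $\lambda$ and let
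$Z(\lambda)=\mathbf 1\{U\le|Y-p_\lambda(X)|\}$ indicate acceptance. Set
$\Yt_\lambda=1-Y$ if the point is accepted and $\Yt_\lambda=Y$ otherwise, and
define
\[
V(\lambda)=(Y-\Yt_\lambda)X=Z(\lambda)(2Y-1)X,\qquad V_*=V(\theta^*).
\]
Almost surely $U\neq|Y-p_{\theta^*}(X)|$, and then a small enough change in
the pilot does not change the decision. Thus
\begin{equation}\label{eqStable}
\|V(\lambda)\|\le\|X\|,\qquad\text{and almost surely }
V(\lambda)\to V_*\text{ as }\lambda\to\theta^*.
\end{equation}

The negative log-likelihood of an accepted point at coefficient $b$ is
$\log(1+e^{-b'V(\lambda)})$. For a rejected point this expression is the
constant $\log2$. Hence $\hat b_n$ minimizes $\Lhat_{\lambda_n}$, where
$\Lhat_\lambda(b)=\En\log(1+e^{-b'V(\lambda)})$ is an average over all $n$
points. This function is convex, with
\begin{equation}\label{eqDerivs}
\nabla\Lhat_\lambda(b)=-\En\bigl[\sigma(-b'V(\lambda))\,V(\lambda)\bigr],
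\qquad
\nabla^2\Lhat_\lambda(b)
=\En\bigl[\dot\sigma(b'V(\lambda))\,V(\lambda)V(\lambda)'\bigr].
\end{equation}
Define $L_\lambda$ in the same way with $\E$ in place of $\En$. When
$\E\|X\|^2<\infty$, the population version of (\ref{eqDerivs}) holds by
dominated convergence, and we set
\[
\Omega=\E[V_*V_*']=\E\bigl[|Y-p_{\theta^*}(X)|\,XX'\bigr],\qquad
\Info=\E\bigl[\dot\sigma({\theta^*}'X)\,XX'\bigr].
\]
Both matrices are positive definite, because the weights multiplying $XX'$ are
strictly positive.

\begin{proposition}\label{propFlip}
Given $X$, the label $\Yt_\lambda$ is Bernoulli$(p_\lambda(X))$ and independent
of $Y$. Moreover:
\begin{enumerate}
\item[(a)] $\E V_*=0$.
\item[(b)] If the model is correct and $\E\|X\|^2<\infty$, then
$\Omega=2\Info$, and $\nabla L_\lambda(\theta_0-\lambda)=0$ for every
$\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on $X$ and drop it from $p(X)$ and $p_\lambda(X)$. A label $0$ is
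flipped with probability $p_\lambda$, and a label $1$ is left alone with
probability $p_\lambda$. Either way $\Yt_\lambda=1$ with probability
$p_\lambda$. This proves the first claim, and (a) is then (\ref{eqScore}).

If the model is correct, $Y$ and $\Yt_{\theta_0}$ are conditionally i.i.d.,
so their difference has second moment $2p(1-p)$. This gives $\Omega=2\Info$.
Finally, for $b=\theta_0-\lambda$,
\[
\E\bigl[\sigma(-b'V(\lambda))V(\lambda)\mid X\bigr]
=\bigl[p(1-p_\lambda)\,\sigma(-b'X)-(1-p)p_\lambda\,\sigma(b'X)\bigr]X=0,
\]
since $p(1-p_\lambda)/[(1-p)p_\lambda]$ and $\sigma(b'X)/\sigma(-b'X)$ both
equal $e^{b'X}$.
\end{proof}

\section{Asymptotics of the estimate}

We record the two lemmas, and then treat consistency and the limiting
distribution in turn. The main result is Theorem~\ref{thmTwo}. Its proof does
not use Section~\ref{secConsistency} or Section~\ref{secDependent}.

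\subsection{Preliminaries}

We need to control averages only on neighborhoods that shrink to a point.
Dominated convergence is enough for that.

\begin{lemma}\label{lemAverage}
Let $g(\xi,t)$ be a vector- or matrix-valued Borel function that is almost
surely continuous at $t=t_0$, with $\E\sup_t\|g(\xi,t)\|<\infty$. Then for any
$\delta_n\to0$,
\[
\sup_{\|t-t_0\|\le\delta_n}\bigl\|\En g(\xi,t)-\E g(\xi,t_0)\bigr\|\toP0.
\]
In particular, $\En g(\xi,t_n)\toP\E g(\xi,t_0)$ whenever $t_n\toP t_0$,
however $t_n$ depends on the data.
\end{lemma}

\begin{proof}
Let $\omega_n=\sup_{\|t-t_0\|\le\delta_n}\|g(\xi,t)-g(\xi,t_0)\|$. The
displayed supremum is at most $\En\omega_n+\|\En g(\xi,t_0)-\E g(\xi,t_0)\|$.
The first term has mean $\E\omega_n\to0$ by dominated convergence, and the
second tends to zero by the law of large numbers.
\end{proof}

The second lemma locates the minimizer of a convex function near any point
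where the gradient is small relative to the curvature.

\begin{lemma}\label{lemConvex}
Let $F$ be convex and twice continuously differentiable on $\R^d$, and let
$\kappa,r>0$. Suppose $\nabla^2F(b)\succeq\kappa I_d$ for $\|b-b_0\|\le r$, and
$\|\nabla F(b_0)\|<\kappa r$. Then $F$ has a unique minimizer, and it lies
within $\|\nabla F(b_0)\|/\kappa$ of $b_0$.
\end{lemma}

\begin{proof}
Let $b_0+h$ minimize $F$ over the ball. Moving toward the center cannot
decrease $F$, so
\[
0\ge h'\nabla F(b_0+h)\ge h'\nabla F(b_0)+\kappa\|h\|^2.
\]
Hence $\|h\|\le\|\nabla F(b_0)\|/\kappa<r$. The point is interior and has
positive definite Hessian, so it is a strict local minimizer. By convexity it
is the unique global one.
\end{proof}

\subsection{Consistency}\label{secConsistency}

Here the model may be misspecified, the pilot may depend on the data, and $X$
needs only one moment.

\begin{theorem}[FH, Theorem 5]\label{thmConsistent}
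If $\lambda_n\toP\theta^*$, then $\hat\theta_n\toP\theta^*$.
\end{theorem}

\begin{proof}
By (\ref{eqStable}) and Lemma~\ref{lemAverage},
$\nabla\Lhat_{\lambda_n}(0)=-\frac12\En V(\lambda_n)\toP-\frac12\E V_*=0$.
Since $t^2\dot\sigma(t)$ is bounded, the same lemma gives, simultaneously for
all $\|b\|\le1$,
\[
\nabla^2\Lhat_{\lambda_n}(b)\succeq
\En\bigl[\dot\sigma(\|X\|)V(\lambda_n)V(\lambda_n)'\bigr]
\toP\E\bigl[\dot\sigma(\|X\|)\,|Y-p_{\theta^*}(X)|\,XX'\bigr]\succ0.
\]
Apply Lemma~\ref{lemConvex} with $b_0=0$, $r=1$ and $\kappa$ half the least
eigenvalue of the limit. It gives $\hat b_n\toP0$.
\end{proof}

\subsection{Asymptotic distribution}

From now on assume $\E\|X\|^2<\infty$. By Proposition~\ref{propFlip}(a) and the
i.i.d.\ central limit theorem,
\[
S_n=\sqrt n\,\En V_*\toD N(0,\Omega).
\]
By (\ref{eqStable}), (\ref{eqDerivs}) and Lemma~\ref{lemAverage} with
$t=(b,\lambda)$, for any $\delta_n\to0$ we have
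\begin{equation}\label{eqHessian}
\nabla^2\Lhat_\lambda(b)=\tfrac14\Omega+o_p(1)\qquad
\text{uniformly over }\|b\|+\|\lambda-\theta^*\|\le\delta_n.
\end{equation}

Under misspecification the estimate must be centered at its population
counterpart, $\bar\theta(\lambda)=\lambda+b(\lambda)$, where $b(\lambda)$
minimizes $L_\lambda$. As $(b,\lambda)\to(0,\theta^*)$, dominated convergence
gives $\nabla^2L_\lambda(b)\to\frac14\Omega$ and
$\nabla L_\lambda(0)\to-\frac12\E V_*=0$. So by Lemma~\ref{lemConvex},
$b(\lambda)$ exists and is unique for $\lambda$ near $\theta^*$, and
$b(\lambda)\to0$ as $\lambda\to\theta^*$.

\begin{theorem}[FH, Theorem 6]\label{thmNormal}
Suppose $\E\|X\|^2<\infty$, $\lambda_n$ is independent of the data, and
$\lambda_n\toP\theta^*$. Then
\begin{equation}\label{eqExpansion}
\sqrt n\bigl(\hat\theta_n-\bar\theta(\lambda_n)\bigr)
=2\Omega^{-1}S_n+o_p(1)\toD N(0,4\Omega^{-1}).
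\end{equation}
\end{theorem}

\begin{proof}
First let $\lambda_n\to\theta^*$ be nonrandom, and put $b_n=b(\lambda_n)\to0$.
Compare the score of one point with its value for the perfect pilot:
\[
W_n=\sigma\bigl(-b_n'V(\lambda_n)\bigr)V(\lambda_n)-\tfrac12V_*.
\]
Both terms have mean zero, the first because $\nabla L_{\lambda_n}(b_n)=0$. By
(\ref{eqStable}), $W_n\to0$ almost surely and $\|W_n\|\le2\|X\|$. Therefore
\begin{equation}\label{eqIsometry}
\E\bigl\|\sqrt n\,\En W_n\bigr\|^2=\E\|W_n\|^2\to0,
\end{equation}
and so $-\sqrt n\,\nabla\Lhat_{\lambda_n}(b_n)=\frac12S_n+o_p(1)$.

The gradient at $b_n$ is thus $O_p(n^{-1/2})$, and (\ref{eqHessian}) holds on
the ball of radius $n^{-1/4}$ about $b_n$. By Lemma~\ref{lemConvex}, with
$\kappa$ the least eigenvalue of $\Omega/8$, the minimizer $\hat b_n$ exists,
is unique and lies in this ball with probability tending to one. Integrating
the Hessian along the segment from $b_n$ to $\hat b_n$ gives
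\[
\bigl(\tfrac14\Omega+o_p(1)\bigr)\sqrt n\,(\hat b_n-b_n)
=-\sqrt n\,\nabla\Lhat_{\lambda_n}(b_n)=\tfrac12S_n+o_p(1).
\]
This is (\ref{eqExpansion}), since
$\hat b_n-b_n=\hat\theta_n-\bar\theta(\lambda_n)$.

For a random pilot, fix $\varepsilon>0$. Let $\pi_n(\lambda)$ be the
probability, with the pilot fixed at $\lambda$, that the remainder in
(\ref{eqExpansion}) is undefined or has norm above $\varepsilon$. We have shown
that $\pi_n\to0$ along every nonrandom sequence tending to $\theta^*$, hence
uniformly on balls shrinking to $\theta^*$. So $\pi_n(\lambda_n)\toP0$. By
independence, the corresponding probability for the random pilot is
$\E\pi_n(\lambda_n)$, which tends to zero by bounded convergence.
\end{proof}

FH write the limiting covariance as $\bar a^{-1}H^{-1}JH^{-1}$. Here
$\bar a=\E Z(\theta^*)$, and $H$ and $J$ are the expected Hessian and the score
covariance of an accepted point at $b=0$, $\lambda=\theta^*$. Both equal
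$\Omega/(4\bar a)$, so their expression is $4\Omega^{-1}$, whether or not the
model is correct.

\begin{theorem}[FH, Theorem 8]\label{thmTwo}
Suppose the model is correct, $\E\|X\|^2<\infty$, $\lambda_n$ is independent
of the data, and $\lambda_n\toP\theta_0$. Then
\[
\sqrt n\,(\hat\theta_n-\theta_0)\toD N(0,2\Sfull),
\]
where $\Sfull/n$ is the asymptotic variance of the full-sample MLE.
\end{theorem}

\begin{proof}
By Proposition~\ref{propFlip}(b), $\theta_0-\lambda$ minimizes the convex
function $L_\lambda$, so $\bar\theta(\lambda)=\theta_0$. The same proposition
gives $4\Omega^{-1}=2\Info^{-1}$. Since $\Sfull$ is the inverse Fisher
information $\Info^{-1}$, the claim follows from Theorem~\ref{thmNormal}.
\end{proof}

The classical formula $\Sfull=\Info^{-1}$ needs no further assumptions. The
full-sample gradient at $\theta_0$ is an i.i.d.\ average with mean zero and
covariance $\Info/n$. By Lemma~\ref{lemAverage}, the Hessian
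$\En[\dot\sigma(\theta'X)XX']$ is $\Info+o_p(1)$ uniformly over
$\|\theta-\theta_0\|\le n^{-1/4}$. Lemma~\ref{lemConvex} and integration of the
Hessian then apply exactly as above.

The expansion also shows where the extra variance comes from. For a correct
model, (\ref{eqExpansion}) reads
\[
\hat\theta_n-\theta_0=\Info^{-1}\En\bigl[(Y-p(X))X\bigr]
-\Info^{-1}\En\bigl[(\Yt_{\theta_0}-p(X))X\bigr]+o_p(n^{-1/2}).
\]
To first order, the two terms are the errors of two full-sample MLEs, one
fitted to the real labels and one to the flipped labels. Given the features
they are independent and identically distributed, and their variances add.

\subsection{Data-dependent pilots}\label{secDependent}

FH leave open whether a pilot that depends on the data can affect efficiency
in a correct model. The same tools show that it cannot if it is
$\sqrt n$-consistent.

\begin{proposition}\label{propDependent}
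Suppose $\E\|X\|^2<\infty$ and $\Delta_n=\sqrt n(\lambda_n-\theta^*)=O_p(1)$,
where $\lambda_n$ may depend on the pairs $(x_i,y_i)$ in any way. Then, with
$B=I_d-2\Omega^{-1}\Info$,
\[
\sqrt n\,(\hat\theta_n-\theta^*)=2\Omega^{-1}S_n+B\Delta_n+o_p(1).
\]
If the model is correct, then $B=0$ and the limit is $N(0,2\Sfull)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thmConsistent}, $\hat b_n\toP0$. Integrating
(\ref{eqHessian}) from $0$ to $\hat b_n$ gives
\[
\bigl(\tfrac14\Omega+o_p(1)\bigr)\sqrt n\,\hat b_n=\tfrac12(S_n+D_n),
\qquad D_n=\sqrt n\,\En\bigl[V(\lambda_n)-V_*\bigr].
\]
Condition on the data and the pilot. Only the $u_i$ remain random, so the terms
of $D_n$ are independent. The conditional mean of $D_n$ is
\[
-\sqrt n\,\En\bigl[(p_{\lambda_n}(X)-p_{\theta^*}(X))X\bigr]
=-\bigl(\Info+o_p(1)\bigr)\Delta_n,
\]
by Lemma~\ref{lemAverage} applied to $\dot\sigma(\theta'X)XX'$ along the
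segment from $\theta^*$ to $\lambda_n$. The two pilots decide differently about
a point with probability $|p_{\lambda_n}(X)-p_{\theta^*}(X)|$, so the
conditional covariance of $D_n$ has trace at most
$\En[|p_{\lambda_n}(X)-p_{\theta^*}(X)|\,\|X\|^2]$. This is $o_p(1)$ by the same
lemma. Chebyshev's inequality, applied conditionally, now gives
$D_n=-\Info\Delta_n+o_p(1)$. Solve for $\sqrt n\,\hat b_n$ and add $\Delta_n$.
The last claim follows from $\Omega=2\Info$.
\end{proof}

In particular, $\hat\theta_n$ is $\sqrt n$-consistent whenever the pilot is. If
the pilot is independent of the data and $\Delta_n\toD N(0,\Gamma)$, the limit
is $N(0,\,4\Omega^{-1}+B\Gamma B')$. This is an explicit form of the limit in
Corollary~7 of FH.

\section{Discussion}

Local case-control sampling compares the observed labels with labels simulated
from the pilot. Seen this way, its error is to first order a single i.i.d.\
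average, whose variance can be read off directly.

\subsection{Comparison with earlier proofs}\label{secCompare}

Like the earlier proofs, ours linearizes the score equation. The savings lie in
what is needed to justify this.

FH first prove pointwise convergence of the empirical risk by truncation and
Hoeffding's inequality. They extend it to compact sets by a covering argument
and deduce consistency. They then apply a triangular-array central limit
theorem after a Skorokhod construction, and control the Hessian by a second
argument using truncation and Hoeffding's inequality. Here the score is handled
by the single line (\ref{eqIsometry}) and the Hessian by
Lemma~\ref{lemAverage}. Convergence of the risk is never needed, and the
limiting distribution is obtained without first proving consistency.

The route through \citet{HP} also avoids a separate consistency proof. It still
needs a limit for the Hessian and a central limit theorem for triangular
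arrays. It also imports the theorem that pointwise convergence of convex random
functions is uniform on compact sets, together with its consequence for
minimizers. We need neither of these general results. Because of
(\ref{eqStable}), the Hessian limit is already uniform where it is used, and
the one inequality in Lemma~\ref{lemConvex} locates the minimizer.

\subsection{Extensions}

\subsubsection*{Taking a larger sample}
Write $a_\lambda=|Y-p_\lambda(X)|$. For $c>1$, FH propose accepting with
probability $ca_\lambda\wedge1$ and weighting by $ca_\lambda\vee1$. They bound
the variance with the pilot fixed at $\theta_0$. After division by $c$, this
scheme multiplies the loss of each point by
\[
Z_c(\lambda)=c^{-1}(ca_\lambda\vee1)\,\mathbf 1\{U\le ca_\lambda\}
\]
in place of $Z(\lambda)$. Like $Z$, this weight lies in $[0,1]$, is almost
surely continuous at $\theta^*$, and has conditional mean $a_\lambda$ given
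$(X,Y)$. The proof of the expansion in (\ref{eqExpansion}) uses nothing else
about the weight. So the expansion holds with the same $\bar\theta$ and
$\Omega=\E[a_{\theta^*}XX']$, and with
$S_n=\sqrt n\,\En[Z_c(\theta^*)(2Y-1)X]$. For a correct model, writing
$p=p(X)$,
\[
\E\bigl[Z_c(\theta_0)^2\mid X\bigr]
=\frac{p(1-p)}{c}\bigl[(c(1-p)\vee1)+(cp\vee1)\bigr]
\le\Bigl(1+\frac1c\Bigr)p(1-p),
\]
because the bracket is convex in $p$ and equals $c+1$ at both endpoints. Their
bound $(1+\frac1c)\Sfull$ on the limiting covariance therefore holds for every
consistent independent pilot.

\subsubsection*{Slow, dependent pilots}
Theorem~\ref{thmTwo} allows any rate of convergence but requires independence.
Proposition~\ref{propDependent} allows any dependence but requires the rate
$n^{-1/2}$. For a pilot that is both slower and data-dependent, we have proved
only consistency. The identity (\ref{eqIsometry}) does not apply in that case,
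and one would want a bound on the score that is uniform in the pilot.

\begin{thebibliography}{99}

\bibitem[Cox(1958)]{Cox}
Cox, D.~R. (1958). Two further applications of a model for binary regression.
\emph{Biometrika} \textbf{45} 562--565.

\bibitem[Fahrmeir and Kaufmann(1985)]{FK}
Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of
the maximum likelihood estimator in generalized linear models.
\emph{Ann. Statist.} \textbf{13} 342--368.

\bibitem[Fithian and Hastie(2014)]{FH}
Fithian, W. and Hastie, T. (2014). Local case-control sampling: Efficient
subsampling in imbalanced data sets. \emph{Ann. Statist.} \textbf{42}
1693--1724. arXiv:1306.3706.

\bibitem[Han et~al.(2020)]{Han}
Han, L., Tan, K.~M., Yang, T. and Zhang, T. (2020). Local uncertainty sampling
for large-scale multiclass logistic regression. \emph{Ann. Statist.}
\textbf{48}. arXiv:1604.08098.

\bibitem[Hjort and Pollard(2011)]{HP}
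Hjort, N.~L. and Pollard, D. (2011). Asymptotics for minimisers of convex
processes. arXiv:1107.3806.

\bibitem[McFadden(1989)]{McFadden}
McFadden, D. (1989). A method of simulated moments for estimation of discrete
response models without numerical integration. \emph{Econometrica} \textbf{57}
995--1026.

\bibitem[McNemar(1947)]{McNemar}
McNemar, Q. (1947). Note on the sampling error of the difference between
correlated proportions or percentages. \emph{Psychometrika} \textbf{12}
153--157.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics} \textbf{4} 2111--2245.
North-Holland, Amsterdam.

\bibitem[Shen, Chen and Yu(2021)]{Shen}
Shen, X., Chen, K. and Yu, W. (2021). Surprise sampling: Improving and
extending the local case-control sampling. \emph{Electron. J. Stat.}
\textbf{15}. arXiv:2007.02633.

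\bibitem[Wang(2019)]{Wang}
Wang, H. (2019). More efficient estimation for logistic regression with optimal
subsamples. \emph{J. Mach. Learn. Res.} \textbf{20}(132) 1--59.
arXiv:1802.02698.

\bibitem[Wang and Kim(2022)]{WangKim}
Wang, H. and Kim, J.~K. (2022). Maximum sampled conditional likelihood for
informative subsampling. \emph{J. Mach. Learn. Res.} \textbf{23}.
arXiv:2011.05988.

\bibitem[Wang, Zhang and Wang(2021)]{WZW}
Wang, H., Zhang, A. and Wang, C. (2021). Nonuniform negative sampling and log
odds correction with rare events data. In \emph{Advances in Neural Information
Processing Systems} \textbf{34}. arXiv:2110.13048.

\bibitem[Wang and Xi(2026)]{WangXi}
Wang, L. and Xi, N.~M. (2026). Optimal subsampling beyond first order: Pooling
with a self-sizing pilot. arXiv:2612.11341.

\end{thebibliography}
\end{document}
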